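\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{\Large Equivariant Passing--Bablok regression by random grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Equivariant Passing--Bablok regression compares two measurement methods through the median of the absolute pairwise slopes of $n$ observations. Raymaekers and Dufey showed that this median can be found exactly in $\bigO(n\log n)$ expected time and $\bigO(n)$ space. Their approach contracts intervals around the target, and needs both a way of sampling the slopes inside these intervals and a separate treatment of degenerate cases. We prove the same result with a simpler algorithm which needs none of these. It moves a single lower bound towards the target. To pass about $r$ slopes, it splits the observations into $g$ random groups and steps through about $r/g$ within-group slopes. Chebyshev's inequality shows that five rounds suffice on average, for every sample size, every order statistic and every pattern of ties.
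\end{abstract}

\section{Introduction}

The regression method of \citet{pb83} is used in clinical chemistry to compare two assays which are both subject to measurement error. \citet{b88} extended it to assays reporting on different scales. The slope of this equivariant Passing--Bablok (ePB) regression is the median of the absolute slopes between pairs of observations, and \citet{d20} derived it from Kendall's rank correlation. Computing it directly from the definition takes quadratic time.

\citet{rd22} reduced the cost to $\bigO(n\log n)$ expected time and $\bigO(n)$ space by adapting methods for slope selection, the corresponding problem for signed slopes. That problem has deterministic $\bigO(n\log n)$ solutions based on parametric search \citep{c89}, expanders \citep{ks93} and cuttings \citep{bc98}. The simplest solutions we know of are the randomized ones of \citet{m91} and \citet{dmn92}, and these are the ones that Raymaekers and Dufey follow. They enclose the target in an interval, sample slopes from that interval, and contract it in the manner of \citet{fr75}. As the slopes in the interval are too many to list, the sample has to be extracted from their implicit representation as the inversions of a permutation.

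We show that this machinery can be avoided. If the observations are assigned to random groups, the pairs that fall within a group form a pairwise independent sample of all pairs. The slopes in this sample can be visited in increasing order, from any starting value, by an ordinary sweep of the groups. We can therefore approach the target from below, without enclosing it and without sampling inversions. The main result of \citet[Proposition~3]{rd22} is phrased for their own procedure. We obtain its full guarantee, including duplicate values and arbitrary order statistics, for this simpler one.

The ingredients have earlier sources. Sampling the edges of a graph by randomly coloring its vertices was used by \citet{pt12} to count triangles. The sweep is that of \citet{bo79}, specialized to lines, and the counting routine is the one \citet{k66} gave for Kendall's $\tau$. Offsetting a sample quantile by a few standard deviations goes back to \citet{fr75}. Our contribution is their combination into a one-sided search, which we have not seen elsewhere.

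Section~\ref{sec:method} defines the estimator and presents the algorithm. Section~\ref{sec:comparison} compares the argument with interval contraction, and Section~\ref{sec:conclusion} summarizes. Complete proofs, which use none of the cited results, are in the supplementary material at the end of the paper.

\section{Methodology}\label{sec:method}

\subsection{Equivariant Passing--Bablok regression}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be $n\geq2$ points in the plane, not necessarily distinct. A pair of observations with coordinate differences $(\Delta x,\Delta y)\neq(0,0)$ has the \emph{absolute slope} $|\Delta y|/|\Delta x|$, which is read as $\infty$ when $\Delta x=0$. Pairs of identical observations have no slope and are ignored. These are the conventions of \citet{rd22}. Write
\[
z_1\leq z_2\leq\dots\leq z_K
\]
for the absolute slopes, which are always counted with multiplicity. The ePB slope is the upper median $\hat\beta=z_{\lfloor K/2\rfloor+1}$. We consider the general problem of finding $z_k$ for a given $k\in\{1,\dots,K\}$.

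As usual, a number occupies one unit of space, and an arithmetic operation, a comparison or the draw of a uniform random integer takes one unit of time. The data are fixed, so all probabilities refer to the choices made by the algorithm.

\subsection{Quasilinear time by random grouping}

\subsubsection{Description of the algorithm}

We use two deterministic routines. The first locates a given value among the absolute slopes. It counts the discordant and the concordant pairs in Kendall's $\tau$ between $y+tx$ and $y-tx$, a connection due to \citet{d20}.

\begin{proposition}\label{prop:count}
For $0\leq t<\infty$, the numbers $\#\{h:z_h<t\}$ and $\#\{h:z_h>t\}$ can be computed in $\bigO(n\log n)$ time and $\bigO(n)$ space.
\end{proposition}

The second routine is the sweep, which steps through slopes one at a time. When the observations are divided into groups, we call a pair \emph{internal} if both of its members are in the same group.

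\begin{proposition}\label{prop:sweep}
Let a division into groups, a number $0\leq a<\infty$ and an integer $m\geq1$ be given. Among the absolute slopes of internal pairs that lie in $(a,\infty)$, we can find the $m$th smallest, or report that there are fewer than $m$, in $\bigO((n+m)\log n)$ time and $\bigO(n)$ space.
\end{proposition}

Suppose that $z_k$ lies $r$ places above a known lower bound $a$. With a single group, the sweep reaches it in $r$ steps. With $g$ random groups, a pair is internal with probability $1/g$, so that one step passes about $g$ slopes. We choose $g$ so that $\bigO(n)$ steps suffice, and aim two standard deviations short of the target.

To start, sort the observations lexicographically. The lengths of the runs of equal points and of equal $x$-values give $K$ and the number of finite absolute slopes. If $k$ exceeds the latter, return $\infty$. Otherwise set $a=0$ and repeat the following steps.
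\begin{enumerate}
\item Compute $r=k-\#\{h:z_h\leq a\}$. If $r\leq0$, return $a$.
\item Put
\[
g=\left\lceil\frac{r}{16n}\right\rceil,\qquad
d=2\sqrt{r(g-1)},\qquad
m=\left\lceil\frac{r-d}{g}\right\rceil ,
\]
and assign each observation independently and uniformly to one of $g$ groups.
\item Let $t$ be the $m$th smallest of the absolute slopes of internal pairs that lie in $(a,\infty)$. If $t$ exists and $\#\{h:z_h<t\}<k$, replace $a$ by $t$.
\end{enumerate}
We call an execution of all three steps a \emph{round}. The main result is the following.

\begin{proposition}\label{prop:main}
For every data set and every $k\in\{1,\dots,K\}$, the algorithm returns $z_k$, and the expected number of rounds is at most five. It takes $\bigO(n\log n)$ expected time and $\bigO(n)$ space in the worst case.
\end{proposition}

The reason is that each round, with probability at least $1/2$, divides $r$ by at least $\sqrt n$. Two such rounds take $r$ from below $n^2$ to below $n$. At that point $g=1$, $d=0$ and $m=r$, so the next round lands exactly on the target.

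\subsubsection{Duplicate values and degeneracies}

No change to the algorithm is needed for tied data, as none of the propositions assumes general position. Identical observations contribute to neither count in Proposition~\ref{prop:count}, and the sweep never reports a pair with equal $x$-values. Slopes equal to $a$, including the zero slopes at the start, are all passed at once in step~1. A repeated slope can therefore only bring us closer to termination.

\section{Comparison with interval contraction}\label{sec:comparison}

Table~\ref{tab:comparison} lists what has to be constructed and analyzed in the two approaches. The first column of entries follows the text of \citet{rd22}, whose detailed proofs are not included in the preprint. The algorithm of \citet{m91} has the same architecture with one interval in place of two; see \citet{tv21} for an exposition.

\begin{table}[ht]
\centering
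\small
\begin{tabular}{lll}
\hline
 & Interval contraction & Random grouping\\
\hline
State & lower and upper bound & lower bound\\
Routines on slopes & count, enumerate, sample & count, enumerate (sweep)\\
Random choice & slopes from given intervals & a label for each observation\\
Update & two candidates, three cases & one candidate, one test\\
Final stage & separate selection from a list & the same round with $g=1$\\
Repeated slopes & extra count and stopping rule & no extra rule\\
\hline
\end{tabular}
\caption{The components of the two approaches.}
\label{tab:comparison}
\end{table}

The savings have a common source. Interval contraction needs an upper bound to define the population from which it samples. It must then sample from this implicit population, control both new endpoints, and make sure that a repeated slope does not keep an endpoint from moving. Random groups define a sample of all slopes at once, and the sweep reads only the part that is needed, so these tasks do not arise. This comparison concerns the proofs; we have not compared computation times in practice.

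\section{Conclusion}\label{sec:conclusion}

We have given a short proof that the ePB slope, like any other order statistic of the absolute slopes, can be computed exactly in $\bigO(n\log n)$ expected time and linear space. It relies only on merge sort, a balanced search tree and Chebyshev's inequality. Ordinary slope selection, and hence the Theil--Sen estimator, is covered as well. Indeed, replacing $y_i$ by $y_i+Cx_i$ adds $C$ to every finite slope, and makes them all non-negative when $C$ is the range of the $y_i$ divided by the smallest positive gap between the $x_i$.

\begin{thebibliography}{99}

\bibitem[Bablok et~al.(1988)]{b88}
Bablok, W., H.~Passing, R.~Bender, and B.~Schneider (1988).
A general regression procedure for method transformation.
\emph{Journal of Clinical Chemistry and Clinical Biochemistry} 26, 783--790.

\bibitem[Bentley and Ottmann(1979)]{bo79}
Bentley, J.~L. and T.~Ottmann (1979).
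Algorithms for reporting and counting geometric intersections.
\emph{IEEE Transactions on Computers} 28, 643--647.

\bibitem[Br\"onnimann and Chazelle(1998)]{bc98}
Br\"onnimann, H. and B.~Chazelle (1998).
Optimal slope selection via cuttings.
\emph{Computational Geometry} 10, 23--29.

\bibitem[Cole et~al.(1989)]{c89}
Cole, R., J.~S. Salowe, W.~L. Steiger, and E.~Szemer\'edi (1989).
An optimal-time algorithm for slope selection.
\emph{SIAM Journal on Computing} 18, 792--810.

\bibitem[Dillencourt et~al.(1992)]{dmn92}
Dillencourt, M.~B., D.~M. Mount, and N.~S. Netanyahu (1992).
A randomized algorithm for slope selection.
\emph{International Journal of Computational Geometry \& Applications} 2, 1--27.

\bibitem[Dufey(2020)]{d20}
Dufey, F. (2020).
Derivation of Passing--Bablok regression from Kendall's tau.
\emph{The International Journal of Biostatistics} 16(2).

\bibitem[Floyd and Rivest(1975)]{fr75}
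Floyd, R.~W. and R.~L. Rivest (1975).
Expected time bounds for selection.
\emph{Communications of the ACM} 18, 165--172.

\bibitem[Katz and Sharir(1993)]{ks93}
Katz, M.~J. and M.~Sharir (1993).
Optimal slope selection via expanders.
\emph{Information Processing Letters} 47, 115--122.

\bibitem[Knight(1966)]{k66}
Knight, W.~R. (1966).
A computer method for calculating Kendall's tau with ungrouped data.
\emph{Journal of the American Statistical Association} 61, 436--439.

\bibitem[Matou\v{s}ek(1991)]{m91}
Matou\v{s}ek, J. (1991).
Randomized optimal algorithm for slope selection.
\emph{Information Processing Letters} 39, 183--187.

\bibitem[Pagh and Tsourakakis(2012)]{pt12}
Pagh, R. and C.~E. Tsourakakis (2012).
Colorful triangle counting and a MapReduce implementation.
\emph{Information Processing Letters} 112, 277--281.

\bibitem[Passing and Bablok(1983)]{pb83}
Passing, H. and W.~Bablok (1983).
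A new biometrical procedure for testing the equality of measurements from two different analytical methods.
\emph{Journal of Clinical Chemistry and Clinical Biochemistry} 21, 709--720.

\bibitem[Raymaekers and Dufey(2022)]{rd22}
Raymaekers, J. and F.~Dufey (2022).
Equivariant Passing--Bablok regression in quasilinear time.
arXiv:2202.08060.

\bibitem[Thie{\ss}en and Vahrenhold(2021)]{tv21}
Thie{\ss}en, T. and J.~Vahrenhold (2021).
Oblivious median slope selection.
arXiv:2107.03193.

\end{thebibliography}

\appendix
\section*{Supplementary material}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Put $u_i=y_i+tx_i$ and $v_i=y_i-tx_i$. The product $\Delta u\,\Delta v=(\Delta y)^2-t^2(\Delta x)^2$ is negative exactly for the pairs with absolute slope below $t$, and positive exactly for those with absolute slope above $t$. After sorting the $(u_i,v_i)$ lexicographically, the negative products correspond to the positions $i<j$ with $v_i>v_j$. A stable merge sort of the $v_i$ counts these: whenever a merge takes an entry from the right half, add the number of entries remaining in the left half. For the positive products, repeat with $-v_i$ in place of $v_i$.
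\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
For each group form two lists, one of its points $(x_i,y_i)$ and one of their mirror images $(-x_i,y_i)$. An internal pair with finite absolute slope $z$ has slope $z$ in one list and $-z$ in the other. Since $a\geq0$, it suffices to report, in increasing order, the slopes in $(a,\infty)$ formed within the lists. For two entries of a list, let $\Delta$ denote the later minus the earlier one, and call the pair \emph{pending} if $\Delta x>0$.

Sort each list by increasing $y-ax$, breaking ties by decreasing $x$. Then $\Delta y\geq a\Delta x$ for every pair, with strict inequality if $\Delta x>0$. So the pending pairs are exactly those with slope in $(a,\infty)$.

Now repeatedly choose, over all lists, a pending pair of \emph{neighbors} with the smallest slope $t$, report $t$, and swap the two entries. This pair ceases to be pending, and no other pair changes status. If no neighbors are pending, then $x$ is non-increasing along every list, so no pair is pending.

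It remains to check that $t$ is the smallest slope of \emph{all} pending pairs. Assume inductively that the lists are sorted by $y-bx$, where $b$ is the value last reported (initially $b=a$). Then $t\geq b$. Pending neighbors satisfy $\Delta y\geq t\Delta x$ by the choice of $t$. All other neighbors have $\Delta x\leq0$, so $\Delta y\geq b\Delta x\geq t\Delta x$. Hence the lists are sorted by $y-tx$, and every pending pair has slope at least $t$. The two swapped entries have the same value of $y-tx$, so the induction continues.

We keep the at most $2n$ pending pairs of neighbors in a balanced search tree ordered by slope. A swap alters at most three pairs of neighbors, and so costs $\bigO(\log n)$. We stop after at most $m$ swaps and store only the last reported value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The initial check settles the case $z_k=\infty$, so let $z_k$ be finite.

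\medskip\noindent\emph{Correctness.}
The inequality tested in step~3 is equivalent to $t\leq z_k$, so $a\leq z_k$ throughout. The condition $r\leq0$ is equivalent to $a\geq z_k$. Hence the only possible output is $z_k$.

\medskip\noindent\emph{Cost of a round.}
We have $1\leq r<n^2$ and $g-1<r/(16n)\leq g$. It follows that
\begin{equation}\label{eq:bounds}
2d<r/\sqrt n,\qquad 1\leq m\leq16n,\qquad g\leq n .
\end{equation}
By Propositions~\ref{prop:count} and~\ref{prop:sweep}, every round takes $\bigO(n\log n)$ time and $\bigO(n)$ space.

\medskip\noindent\emph{Progress in a round.}
Condition on the earlier rounds. Let $e_1,e_2,\dots$ be the pairs with absolute slope in $(a,\infty)$, ordered by absolute slope, with ties broken in a way fixed before the groups are drawn. The pair $e_r$ has absolute slope $z_k$. Let $X_q$ be the number of internal pairs among $e_1,\dots,e_q$.

Each pair is internal with probability $1/g$, and these events are pairwise independent. Indeed, of two different pairs, the first contains an observation which is not in the second, and given the groups of all other observations it joins its partner with probability $1/g$. For $0\leq q\leq r$ we thus have
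\[
\Exp[gX_q]=q,\qquad \Var(gX_q)=q(g-1)\leq d^2/4 .
\]
By Chebyshev's inequality, $|gX_q-q|>d$ has probability at most $1/4$ (and probability zero if $g=1$).

Now let $q$ be the largest integer strictly below $r-2d$, so that $0\leq q<r$ by \eqref{eq:bounds}. Applying the bound at $q$ and at $r$, we find that with probability at least $1/2$
\[
gX_q\;\leq\;q+d\;<\;r-d\;\leq\;gX_r .
\]
Call the round \emph{successful} in this case. Then $X_q<m\leq X_r$, so the $m$th internal pair is some $e_p$ with $r-2d\leq p\leq r$. Its absolute slope $t$ is at most $z_k$ and is accepted in step~3. The pairs $e_1,\dots,e_p$ all have absolute slope at most $t$, so the next value of $r$ is at most
\[
r-p\;\leq\;2d\;<\;r/\sqrt n .
\]

\medskip\noindent\emph{Number of rounds.}
The value of $r$ starts below $n^2$ and never increases, so after two successful rounds it is below $n$. If another round is needed, it has $g=1$ and $m=r$. It therefore sets $a=z_k$, and the algorithm stops. Each round succeeds with probability at least $1/2$ whatever happened before, so the expected wait for a success or for termination is at most two rounds. The expected number of rounds is thus at most $2+2+1=5$.
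\end{proof}

\end{document}
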